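\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand\St{\mathbb{S}}
\newcommand\bad{\mathcal{X}}
\newcommand\Ex{\mathbb{E}}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Planning with $k$ Recoverable Errors in a Reversible Model:
A Subpolynomial Margin Turns a Factor $k$ into $1+\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that plans with an inaccurate model learns where the model is
wrong only by acting. General guarantees for this setting, such as that
of \textsc{Cmax}, charge a whole journey for every incorrect transition.
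We show that redundancy in the model removes this factor. Suppose that
the model is reversible and has size $N$, that failed and successful
moves can be undone, and that at most $k$ transitions, fixed in advance,
are incorrect. Suppose also that a path of cost at most $L$ would survive
the loss of any $kN^{o(1)}/\varepsilon$ of the transitions that might be
incorrect. We compute in polynomial time a randomized strategy that
reaches the goal at expected cost at most $(1+\varepsilon)L$. It uses no
resets and never updates the dynamics. The required margin is optimal up
to the factor $N^{o(1)}$. No margin helps a deterministic strategy, or any
strategy if errors can send the robot back to the start: in both cases
the worst-case cost is $\Omega(kL)$. For models of bounded doubling
dimension whose errors lie in $k$ hyperspheres, an analogous margin gives
a cost bound that does not grow with $k$.
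\end{abstract}

\section{Introduction}

Robots plan with models, and some of the transitions in those models do
not work when they are executed. A door is locked, a passage is
obstructed, or an arm cannot lift its load. Vemula et al.~\cite{cmax}
showed that a robot can finish its task without repairing the model.
Their algorithm, \textsc{Cmax}, penalizes each transition that it finds to
be incorrect and plans again. With full lookahead, their bound is
$|\St|(k+1)$ steps for $k$ incorrect transitions, which allows one complete
journey per error. In large state spaces $k$ is replaced by a covering
number. Must the cost of a task grow with the number of errors in the
model?

For example, consider a robot with a million corridors to its goal, each
of length $L$, of which ten are closed at the far end. A deterministic
planner can be made to try those ten first, and pays about $21L$. A robot
that picks a corridor at random pays almost exactly $L$. Now consider a
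single long corridor in which every door has a slow but reliable bypass.
Choosing a random route is useless here, because every short route uses
nearly every door. The robot should take the corridor and bypass the doors
that fail. Both models can absorb many more errors than they contain, but
for different reasons. A general model can mix the two kinds of redundancy
at every scale, with bypasses that are themselves unreliable and shared
between routes.

In this work we show that the form of the redundancy does not matter. Say
that a model has \emph{margin} $(K,L)$ if a path of cost at most $L$ remains
after any $K$ of its untrusted transitions are removed. This only promises
that a planner who is \emph{told} the errors can find a short path. We
prove that a robot that is told nothing, and faces $k\le K/C$ errors, can
reach the goal at expected cost at most
\[
  \Big(1+\frac{Ck}{K}\Big)L,\qquad C=e^{O(\sqrt{\log N\log\log N})},
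\]
where $N$ is the size of the model. The result needs a reversible model,
moves that can be undone, and a set of errors that does not depend on the
robot's random choices. Note that $L$ is a worst case over $K$ removals,
and can exceed the optimal cost in the actual environment.

Our algorithm, \textsc{Detour}, samples a plan with nested fallbacks from
a distribution computed in time polynomial in the size of the model. We
also give a version that needs none of $k$, $K$ and $L$, and a version for
errors covered by hyperspheres in models of bounded doubling dimension.
Each loses a constant factor in cost. Finally, we show that randomization,
some ability to recover, and a margin of order $k/\varepsilon$ are all
necessary for cost $(1+\varepsilon)L$.

\section{Preliminaries}

We consider a deterministic shortest path problem with a finite state
space $\St$, a start state $s$, and a goal $g\ne s$. Several goal states can
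be merged into one. The model is \emph{reversible} if every modeled
transition between non-goal states has an inverse of the same cost. We
represent such a model by an undirected multigraph $G=(\St,E)$ with
positive rational costs $c_e$. The robot stops the first time it visits
$g$. This can only shorten the executions that we analyze.

Let $n=|\St|$, $m=|E|$ and $N=n+m$. The cost of a path $P$ is $c(P)$. For a
vector $z$ indexed by edges we write $z(X)=\sum_{e\in X}z_e$. Logarithms
written $\log$ are to base two.

\section{Problem Setup}

The robot knows $G$ and a set $E_0\subseteq E$ of \emph{untrusted} edges,
which may be all of $E$. An unknown set $\bad\subseteq E_0$ of edges is
\emph{incorrect}. This set is fixed before the robot makes its random
choices. The robot acts along a single trajectory.

\begin{assumption}[Recoverable errors]\label{as:rec}
An attempt to cross an edge $e$ either succeeds, at cost at most $c_e$, or
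fails and ends at the state where it began, at cost at most $2c_e$. The
robot sees which happened. Only edges of $\bad$ can fail. A successful move
can later be undone, from the state it led to, at cost at most $c_e$.
\end{assumption}

This covers blocked edges that leave the robot in place, motions that are
abandoned part of the way, and intermittent faults. It excludes errors
that leave the robot somewhere from which it cannot cheaply return.
\textsc{Cmax} allows those, and Section~\ref{sec:lower} shows that our
bound is false if they are allowed.

\begin{assumption}[Margin $(K,L)$]\label{as:margin}
For every $X\subseteq E_0$ with $|X|\le K$, some path from $s$ to $g$ avoids
$X$ and costs at most $L$.
\end{assumption}

Let $V(K)$ be the least such $L$, or $\infty$ if there is none.
\textsc{Cmax} assumes that a path survives the errors discovered so far.
Assumption~\ref{as:margin} asks for a short path and for room to spare,
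and it depends only on the model. If states have few actions, it requires
a large goal region or trusted edges near the goal, and trusted edges near
the start.

\section{Approach}

\textsc{Cmax} gives a discovered error a penalty that is as large as a
whole journey. We instead assign penalties before execution, and each
penalty reflects the cost of the fallback that a failure would trigger. We
then randomize so that every untrusted edge has a small expected penalty.
Until Section~\ref{sec:general}, the costs and $L$ are positive integers,
and $U\ge L$ is an integer cap that we choose later.

\subsection{Penalized Plans}

A plan has a \emph{type} $(u,v,\ell,b)$, where $0\le\ell\le U$ and
$1\le b\le U$ are integers. It tries to move the robot from $u$ to $v$,
costs at most $\ell$ if nothing fails, and is penalized at least $2b$ for
giving up. If it gives up, it leaves the robot at $u$.

\begin{definition}[Penalized plan]\label{def:plan}
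Plans $\sigma$ of type $(u,v,\ell,b)$, and their \emph{penalty vectors}
$z(\sigma)$, are built by finitely many uses of the following rules.
\begin{enumerate}
\item \emph{Stay.} If $u=v$, succeed at once. Here $z=0$.
\item \emph{Move.} Attempt an edge $e=uv$ with $c_e\le\ell$. Here
$z_e=2b$, and $z$ is zero elsewhere.
\item \emph{Sequence.} Take $\sigma_1$ of type $(u,x,\ell_1,b)$ and
$\sigma_2$ of type $(x,v,\ell_2,b)$, where $\ell_1+\ell_2\le\ell$. Run them
in order. If either fails, undo the moves still in effect and fail.
\item \emph{Fallback.} Take $\sigma_1$ of type $(u,v,\ell,b')$ and
$\sigma_2$ of type $(u,v,b',b)$, where $b'\ge\ell$. Run $\sigma_1$. If it
fails, run $\sigma_2$ and report its outcome.
\end{enumerate}
In the last two rules, $z(\sigma)=z(\sigma_1)+z(\sigma_2)$.
\end{definition}

In a fallback, the number $b'$ is both the penalty parameter of the first
plan and the length allowed to the second. As a result, the penalties on
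the incorrect edges pay for all wasted motion.

\begin{lemma}\label{lem:exec}
Run a plan of type $(u,v,\ell,b)$ with penalty vector $z$ under
Assumption~\ref{as:rec}, and let $Z=z(\bad)$. If the plan succeeds, it costs
at most $\ell+Z$. If it fails, then $Z\ge2b$ and it costs at most
$2\ell+Z-2b$.
\end{lemma}

The proof is in Appendix~\ref{app:exec}.

\subsection{Computing a Distribution over Plans}

We look for a distribution $\pi$ over plans of type $(s,g,L,U)$ that
attains
\begin{equation}\label{eq:lp}
  \lambda^*=\min_\pi\ \max_{e\in E_0}\ \Ex_{\sigma\sim\pi}[z_e(\sigma)].
\end{equation}
Any $k$ errors then have expected total penalty at most $k\lambda^*$. For
edge weights $w\ge0$, let $D_b(u,v;\ell)$ be the least value of
$\langle w,z(\sigma)\rangle$ over plans of type $(u,v,\ell,b)$. It is
$\infty$ if there is no such plan.

\begin{lemma}\label{lem:lp}
Suppose that $E_0\neq\emptyset$ and that a plan of type $(s,g,L,U)$ exists.
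Then $\lambda^*$ is the maximum of $D_U(s,g;L)$ over probability vectors
$w$ supported on $E_0$. An optimal $\pi$ can be computed in time polynomial
in the input size and $U$.
\end{lemma}

The proof is in Appendix~\ref{app:lp}. Algorithm~\ref{alg:detour} gives the
whole strategy. It uses $L$, but neither $k$ nor $K$.

\begin{algorithm}[t]
\caption{\textsc{Detour}}\label{alg:detour}
\begin{algorithmic}[1]
\State \textbf{Input:} model $G$, untrusted edges $E_0$, bound $L$
\If{a trusted path from $s$ to $g$ costs at most $L$}
  \State Follow it and stop
\EndIf
\State Round the costs and choose $U$ as in Appendix~\ref{app:main}
\State Compute a distribution $\pi$ that attains \eqref{eq:lp}
\While{the robot is not at $g$}
  \State Draw a fresh plan $\sigma\sim\pi$ and run it from $s$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Warm Up: Two Kinds of Redundancy}\label{sec:warm}

We would like $\lambda^*$ to be about $L/K$. Take $U=L$ and consider the two
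examples from the introduction.

The \emph{corridor model} consists of $K+1$ internally disjoint paths from
$s$ to $g$, each with $L$ untrusted edges of cost $1$. It has margin
$(K,L)$. A uniformly random path gives every edge the expected penalty
$2L/(K+1)$.

The \emph{chain model} consists of $KM$ links in series. Each link has an
untrusted edge of cost $1$ in parallel with a trusted edge of cost $M$. It
has margin $(K,L)$ with $L=2KM$. A path of cost at most $\alpha L$ uses at
least a fraction $1-2\alpha/M$ of the untrusted edges, so for large $M$ no
distribution over short paths spreads the risk. But a sequence of
fallbacks, one per link with $b'=M$, gives every untrusted edge the penalty
$2M=L/K$.

\subsection{General Reversible Models}\label{sec:general}

Our main result is that these two devices, nested, suffice for every
reversible model.

\begin{theorem}\label{thm:main}
There is a nondecreasing function $C(N)=e^{O(\sqrt{\log N\log\log N})}$ with
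the following property. Let the model be reversible, and let
Assumptions~\ref{as:rec} and~\ref{as:margin} hold. Suppose that
$|\bad|\le k$, $k\ge1$ and $K\ge C(N)k$. Then Algorithm~\ref{alg:detour}
computes its strategy in polynomial time, and the robot reaches the goal at
expected cost at most
\[
  \Big(1+\frac{C(N)\,k}{K}\Big)L .
\]
If the costs and $L$ are integers and $L\le N^2$, then for any chosen
integer $1\le h\le\log N$ we may replace $C(N)$ by
$L^{1/h}(c_0\log N)^{7h}$, where $c_0$ is an absolute constant.
\end{theorem}

The proof occupies Appendices~\ref{app:tools}--\ref{app:main}. To interpret
it, let $\mathrm{OPT}(k)$ be the least worst-case expected cost of any
randomized strategy against $k\ge1$ recoverable errors. This includes
strategies that learn the dynamics and use unlimited computation. No
strategy beats a planner that is told the errors, so for
$0<\varepsilon\le1$,
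\[
  V(k)\ \le\ \mathrm{OPT}(k)\ \le\ (1+\varepsilon)\,V\big(C(N)k/\varepsilon\big).
\]
Up to a factor $1+\varepsilon$, then, $k$ unknown errors are no worse than
$kN^{o(1)}/\varepsilon$ known ones.

By Lemma~\ref{lem:lp}, the task in the proof is to find a good plan for any
given weights $w$. We delete at most $K$ edges so that the ends of
\emph{every} short surviving path are joined by a plan of small weighted
penalty. The margin then supplies one such path from $s$ to $g$. The deleted
set is built one length scale at a time. The main step raises the penalty
parameter $b$ by building walls that stop all short paths. Long paths may
pass through a wall, and fallbacks are what allow us to ignore them while
the wall is made thinner.

A doubling schedule removes the need to know $L$.

\begin{corollary}\label{cor:free}
For every reversible model there is a randomized strategy, depending only
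on $G$, $s$, $g$ and $E_0$, whose expected cost under
Assumption~\ref{as:rec} is $O(V(C(N)k))$ for every $\bad$, where
$k=\max\{1,|\bad|\}$.
\end{corollary}

The proof is in Appendix~\ref{app:free}.

\subsection{Large Incorrect Sets}

One unmodeled obstacle can make a great many transitions incorrect.
Following~\cite{cmax}, we can measure $\bad$ by the number of hyperspheres
of radius $\delta$ needed to cover it. We use the shortest path metric of
$G$. It has \emph{doubling dimension} at most $\Delta$ if every ball is
covered by $2^\Delta$ balls of half the radius. Let $O\subseteq\St$ be a known
set of possible centers.

\begin{assumption}[Margin for hyperspheres]\label{as:balls}
For any set of at most $K$ centers in $O$, there is a path from $s$ to $g$ of
cost at most $L$ whose states are all farther than $6\delta$ from those
centers.
\end{assumption}

\begin{theorem}\label{thm:balls}
Let the model be reversible, with doubling dimension at most $\Delta$ and
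all edge costs at most $\delta$. Let Assumptions~\ref{as:rec}
and~\ref{as:balls} hold. Suppose that every edge of $\bad$ has an endpoint
within $\delta$ of one of $k\ge1$ unknown centers in $O$, and that
$K\ge9\cdot2^{8\Delta}C(N^2)k$. Then a randomized strategy, computable in
polynomial time, reaches the goal at expected cost at most $8(L+\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:balls}. The covering number multiplies
the corresponding bound for \textsc{Cmax}. Here it appears only in the
margin.

\section{Lower Bounds}\label{sec:lower}

The two models of Section~\ref{sec:warm} also show the limits of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $K\ge k\ge1$ be integers. In each case below, the stated cost is
incurred for some $\bad$ with $|\bad|\le k$.
\begin{enumerate}
\item In the corridor model with blocked edges, every deterministic
strategy pays at least $L+2k(L-1)$.
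\item In the same setting, every randomized strategy pays at least
$L+2k(L-1)/(K+1)$ in expectation.
\item In the chain model with $M=2k$, if an incorrect edge sends the robot
to $s$, every randomized strategy pays at least $kL/8$ in expectation.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The first two parts adapt the
construction of Westphal~\cite{westphal}. The first applies to
\textsc{Cmax} with deterministic tie-breaking, however large $K$ is. The
second shows that cost $(1+\varepsilon)L$ needs $K=\Omega(k/\varepsilon)$, so
our margin is optimal up to the factor $C(N)$ and a constant. The third
shows that the factor $k$ is unavoidable for arbitrary errors, again for
every $K$.

\section{Related Work}

Jiang~\cite{jiang} penalized incorrect transitions in episodic
reinforcement learning. \textsc{Cmax}~\cite{cmax} brought the idea to
execution without resets, and \textsc{Cmax++}~\cite{cmaxpp} learns to use
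incorrect transitions over repetitions of a task. These works allow more
general errors than we do. Their bounds grow with the size of the incorrect
set or of the state space.

With blocked edges, our setting is essentially the Canadian traveller
problem~\cite{py,bns}. Relative to the shortest path in the actual
environment, the best deterministic ratio for $k$ blockages is $2k+1$, and
no randomized strategy beats $k+1$~\cite{westphal}. Better ratios are known
for special graphs, such as $\Theta(\sqrt k)$ for deterministic strategies on
unit-cost solid grids~\cite{grids}. We keep the graph arbitrary and compare
with a planner that faces more errors. This is resource augmentation in the
sense of Sleator and Tarjan~\cite{st}. We know of no earlier bound of this
kind for general graphs. Randomization and spare connectivity are also used
in failover routing~\cite{chiesa}, where routes follow disjoint
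arborescences and their lengths are not compared with $V(K)$. Angel et
al.~\cite{angel} show that under random failures short paths can exist and
still be hard to find.

Computing $V(K)$ is the shortest path interdiction problem, which is hard to
approximate~\cite{khachiyan,lee}. Its continuous version is dual to a flow
problem~\cite{fh}. Without fallbacks, \eqref{eq:lp} would be a
length-bounded flow problem, and such flows can be polynomially smaller
than length-bounded cuts~\cite{baier}. The chain model is a standard
example of this gap. Fallbacks close the gap up to $N^{o(1)}$ while keeping
the solution executable.

Sequence and fallback are the basic connectives of behavior
trees~\cite{bt}. Our proof uses the familiar random-threshold rounding of
cuts. It also uses sparse covers~\cite{ap}, which we construct with the
exponential shifts of Miller, Peng and Xu~\cite{mpx}.

\section{Discussion and Conclusion}

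In a reversible model with recoverable errors, a subpolynomial margin is
enough to remove the charge of one journey per error. The strategy that
achieves this does not correct the dynamics, and does not even remember
which edges have failed in earlier attempts.

The result has limitations. The distribution over plans is computed
offline from an explicit model, so \textsc{Detour} is not a real-time search
method and does not use function approximation. The constants in $C(N)$ are
far too large for our bound to be used numerically, and we report no
experiments. However, the computed value $\lambda^*$ is itself a certificate.
By the first part of Appendix~\ref{app:main}, the expected cost is at most
$L+2k\lambda^*$ whenever $k\lambda^*\le L$, in the units of \eqref{eq:lp},
with no need to verify the margin. We leave open whether $C(N)$ can be
polylogarithmic, and whether the theorem extends to directed models in
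which only executed moves can be reversed.

\clearpage
\appendix

\subsection{Proof of Lemma~\ref{lem:exec}}\label{app:exec}

Charge exactly $c_e$ for a successful move or for undoing it, and $2c_e$ for
a failed attempt. The total charge $T$ is at least the true cost. When a
plan succeeds, let $T'$ be the charge for undoing those of its moves that
are still in effect. We prove by induction on the plan that
\begin{align*}
\text{on success:}&\quad T\le\ell+Z, \quad T+T'\le2\ell+Z;\\
\text{on failure:}&\quad Z\ge2b, \quad T\le2\ell+Z-2b.
\end{align*}
This is clear for a stay and for a successful move. A failed move has
$Z=2b$ and $T=2c_e\le2\ell$. In the other cases $Z=Z_1+Z_2$, with both terms
nonnegative.

\emph{Sequence.} If both parts succeed, add their bounds. If the first
fails, use its bounds. If the second fails, then $Z\ge Z_2\ge2b$ and
\[
T=T_1+T_1'+T_2\le(2\ell_1+Z_1)+(2\ell_2+Z_2-2b).
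\]

\emph{Fallback.} If $\sigma_1$ succeeds, use its bounds. Otherwise
$T_1\le2\ell+Z_1-2b'$. If $\sigma_2$ then succeeds, we get
$T\le2\ell-b'+Z\le\ell+Z$, and
$T+T'\le T_1+2b'+Z_2\le2\ell+Z$. If $\sigma_2$ fails, then $Z\ge Z_2\ge2b$ and
$T\le T_1+2b'+Z_2-2b\le2\ell+Z-2b$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

There are $H=n^2U(U+1)$ types. If a plan contains a proper subplan of its
own type, replacing it by that subplan increases no coordinate of $z$. So we
may restrict attention to the finitely many plans of depth at most $H$. The
formula for $\lambda^*$ is then linear programming duality. The dual program
maximizes $\lambda$ over probability vectors $w$ on $E_0$, subject to
$\lambda\le\langle w,z(\sigma)\rangle$ for each such plan of type $(s,g,L,U)$.

Given $w$, a plan minimizing $\langle w,z(\sigma)\rangle$ is found by $H$
rounds of dynamic programming over the types, using the four rules. It is
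stored with one node for each pair of a type and a depth. Its penalties are
integers at most $2^{H+1}U$, so they have polynomially many bits. This is a
polynomial-time separation oracle. Given such an oracle for constraints of
polynomial bit length, the ellipsoid method solves the program in
polynomial time and returns optimal dual multipliers supported on
polynomially many of the oracle's constraints~\cite[Ch.~6]{gls}. These
multipliers form $\pi$. \hfill$\blacksquare$

\subsection{Separation and Covers}\label{app:tools}

In this subsection and the next, the costs are positive integers and
$L\le N^2$. We fix weights with $w_e\ge1/m$ on $E_0$ and $w_e=0$ elsewhere.
Set
\[
\eta=\frac1{18\lceil\log N\rceil},\quad J=\frac{20}{\eta^2},\quad
Q=4J^2,\quad\Gamma=\frac{18JQ}{\eta}.
\]
Then $J$ and $Q$ are integers, $\eta\le1/36$, and $\Gamma=O(\log^7N)$.

The function $D_b(u,v;\ell)$ vanishes when $u=v$. It is symmetric in $u$ and
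$v$, because plans can be reversed. It is nonincreasing in $\ell$, because we
can append a stay. For arguments at most $U$, Definition~\ref{def:plan}
gives
\begin{align}
D_b(u,v;c_e)&\le2bw_e\quad\text{for } e=uv,\label{eq:edge}\\
D_b(u,v;\ell_1+\ell_2)&\le D_b(u,x;\ell_1)+D_b(x,v;\ell_2),\label{eq:seq}\\
D_b(u,v;\ell)&\le D_{b'}(u,v;\ell)+D_b(u,v;b'),\label{eq:fall}
\end{align}
where \eqref{eq:fall} requires $\ell\le b'$.

Call a path \emph{$R$-short} if it costs at most $R$. For positive integers
$R,b\le U$, say that $(R,b)$ is \emph{$\beta$-separable} if for every
$\tau\in(0,L]$ there is a random set $X\subseteq E$ with two properties.
\begin{itemize}
\item $\Pr[e\in X]\le\beta b\,w_e/\tau$ for every edge $e$.
\item In every outcome, each $R$-short path $P$ that avoids $X$ satisfies
$D_b(u,v;c(P))\le\tau$, where $u$ and $v$ are its ends.
\end{itemize}
Call an edge \emph{$t$-heavy} if $2bw_e>t$. The indicator of this is at most
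$2bw_e/t$. A $1$-short path has at most one edge, so deleting the
$\tau$-heavy edges shows that $(1,b)$ is $2$-separable.

\begin{lemma}[Longer paths]\label{lem:long}
If $(R,b)$ is $\beta$-separable with $\beta\ge2$, and $B$ is a positive
integer with $BR\le U$, then $(BR,b)$ is $6B\beta$-separable.
\end{lemma}
\begin{IEEEproof}
Let $t=\tau/(3B)$. Take the random set for $(R,b)$ with tolerance $t$, and
add the $t$-heavy edges. An edge is included with probability at most
$(\beta+2)bw_e/t\le6B\beta bw_e/\tau$. Consider a $BR$-short path that avoids
this set. Group its states by the interval $[iR,(i+1)R)$ that contains their
cost from the beginning of the path. This splits the path into at most $B+1$
$R$-short paths and at most $B$ connecting edges. Each piece contributes at
most $t$ in \eqref{eq:seq}, and $(2B+1)t\le\tau$.
\end{IEEEproof}

\begin{lemma}[Covers]\label{lem:cover}
Let $d$ be a pseudometric on $\St$, possibly taking the value $\infty$, and let
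$\rho>0$. There is a random family of sets, called clusters, with the
following properties. Every cluster has diameter at most $J\rho$. Every
closed ball of radius $\rho$ lies in some cluster. Each state lies in at most
$1+\eta$ clusters in expectation.
\end{lemma}
\begin{IEEEproof}
Give each state $v$ an independent exponential variable $\xi_v$ of rate
$\eta/(8\rho)$. Put $f_v(x)=\xi_v-d(v,x)$ and
\[
W_v=\{x: f_v(x)\ge\max\nolimits_u f_u(x)-2\rho\}.
\]
Each $f_u$ changes by at most $\rho$ between $x$ and any point within $\rho$
of it. So if $v$ attains the maximum at $x$, then $W_v$ contains the ball of
radius $\rho$ around $x$.

Fix $x$ and $v$ with $d(v,x)<\infty$, and condition on the other variables.
For some threshold $y$, the state $v$ attains the maximum at $x$ exactly when
$\xi_v\ge y$, and $x\in W_v$ exactly when $\xi_v\ge y-2\rho$. The second event
is at most $e^{\eta/4}$ times as likely as the first. The maximizer is almost
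surely unique, so $x$ lies in at most $e^{\eta/4}$ clusters in expectation.

Finally, condition on $\max_v\xi_v\le8\rho/\eta^2$. This fails with
probability at most $ne^{-1/\eta}\le\eta/4$. The expectation becomes at most
$e^{\eta/4}/(1-\eta/4)\le1+\eta$. Since $f_x(x)\ge0$, each $x\in W_v$ has
$d(v,x)\le\xi_v+2\rho$. The diameters are therefore at most
$16\rho/\eta^2+4\rho\le J\rho$.
\end{IEEEproof}

\subsection{Raising the Penalty}

The next lemma is the heart of the proof. Multiplying $b$ by $B$ wins back
the factor $B$ lost in Lemma~\ref{lem:long}, at a polylogarithmic price.

\begin{lemma}[Larger penalties]\label{lem:pen}
If $(R,QR)$ is $\beta$-separable and $QR\le b\le U$, then $(R,b)$ is
$\Gamma(\beta QR/b+2)$-separable.
\end{lemma}

Fix $R$, $b$ and $\beta$ as in the lemma. Write $D=D_b$ and
$\mu=\beta QR+2b$. For $t\in(0,L]$, let $X_t$ be the random set for $(R,QR)$
with tolerance $t$, together with all edges that have $2bw_e>t$. Then
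\begin{equation}\label{eq:xt}
\Pr[e\in X_t]\le\mu w_e/t.
\end{equation}
Suppose that $u$ and $v$ are joined by $j\le J$ consecutive $R$-short paths
that avoid $X_t$ and have total cost $\ell$. By \eqref{eq:seq},
$D_{QR}(u,v;\ell)\le jt$. Since $\ell\le QR$, \eqref{eq:fall} gives
\begin{equation}\label{eq:star}
D(u,v;\ell)\le jt+D(u,v;QR).
\end{equation}

For $a>0$ define a pseudometric
\[
d_a(u,v)=\inf\sum_i\big(D(x_{i-1},x_i;\ell_i)+a\ell_i/R\big).
\]
The infimum is over finite sequences $u=x_0,x_1,\dots,x_r=v$ and integers
$0\le\ell_i\le U$. It satisfies
\begin{align}
d_a(u,v)&\le D(u,v;\ell)+a\ell/R,\label{eq:up}\\
d_a(u,v)&\ge\min\{D(u,v;QR),\,aQ\}.\label{eq:down}
\end{align}
For \eqref{eq:down}, apply \eqref{eq:seq} if $\sum_i\ell_i\le QR$. Otherwise
the length terms alone exceed $aQ$.

We first separate two sets of states, and then all pairs.

\begin{lemma}[Walls]\label{lem:wall}
Let $0<p\le L$, and let $S,T\subseteq\St$ satisfy $D(u,v;JR)\ge p$ for all
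$u\in S$ and $v\in T$. There is a random set $Y\subseteq E$ that always meets
every $R$-short path from $S$ to $T$, and
\[
\Pr[e\in Y]\le\frac Q\eta\cdot\frac{\mu w_e}{p}\quad\text{for every }e.
\]
\end{lemma}
\begin{IEEEproof}
Let $A_0=Q$ and $A_j=Q+e^{9\eta}A_{j-1}$. We prove the statement for
$p\le4^j/m$, with $A_j$ in place of $Q/\eta$, by induction on $j$. This
suffices. Indeed, $j=2\lceil\log N\rceil=1/(9\eta)$ has $4^j/m\ge L$ and
$A_j\le(j+1)\exp(1)Q\le Q/\eta$.

Put $t=p/Q$, so that $Jt=p/(4J)\le\eta^2p$, and draw $X_t$. If $j=0$, then
$t<2b/m$, so $X_t$ contains $E_0$. The ends of an $R$-short path that avoids
$E_0$ have $D(u,v;JR)=0$. Hence $Y=X_t$ works, by \eqref{eq:xt}. Now let
$j\ge1$.

\emph{Step 1: restrict to clusters.} Form a graph on $\St$ in which two states
are adjacent if they are joined by an $R$-short path that avoids $X_t$. Apply
Lemma~\ref{lem:cover} to its hop metric with $\rho=1$. Every $R$-short path
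that avoids $X_t$ lies in the unit ball around its first state, and so lies
in one cluster.

Let $W$ be a cluster, $u\in S\cap W$ and $v\in T\cap W$. These states are at
most $J$ hops apart, so \eqref{eq:star} and monotonicity in $\ell$ give
\[
p\le D(u,v;JR)\le Jt+D(u,v;QR).
\]
Thus, inside a cluster, allowing the much greater length $QR$ barely narrows
the gap between $S$ and $T$. By \eqref{eq:down} and $tQ=p$,
\begin{equation}\label{eq:gap}
d_t(u,v)\ge(1-\eta^2)p.
\end{equation}

\emph{Step 2: choose a thinner slab.} For each cluster $W$, let
$\phi(x)=\min\{p,\,d_t(S\cap W,x)\}$. This function is $1$-Lipschitz for
$d_t$. Draw $\theta$ uniformly from $[0,(1-2\eta)p]$, and set
\[
S'=\{x:\phi(x)\le\theta\},\quad T'=\{x:\phi(x)\ge\theta+\eta p\}.
\]
Then $S\cap W\subseteq S'$, and $T\cap W\subseteq T'$ by \eqref{eq:gap}. For
$x\in S'$ and $y\in T'$, \eqref{eq:up} gives
\[
D(x,y;JR)\ge\eta p-Jt\ge p',\qquad p':=\eta(1-\eta)p.
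\]
Since $p'\le p/4$, the induction hypothesis gives a random set $Y'$ for
$(S',T',p')$. Let $Y_W$ consist of the edges $e=xy$ of $Y'\setminus X_t$ such
that $c_e\le R$, both $x$ and $y$ lie in $W$, and
\begin{equation}\label{eq:slab}
\begin{split}
\max\{\phi(x),\phi(y)\}&>\theta,\\
\min\{\phi(x),\phi(y)\}&<\theta+\eta p.
\end{split}
\end{equation}
Define $Y=X_t\cup\bigcup_WY_W$.

\emph{Step 3: $Y$ meets every short path.} Let $P$ be an $R$-short path from
$S$ to $T$ that avoids $X_t$. It lies in some cluster $W$, and runs from the
set $S'$ to the disjoint set $T'$ of that cluster. Take a subpath from $S'$ to
$T'$ whose interior states lie in neither. It is $R$-short, so it contains an
edge of $Y'$. The later endpoint of that edge is outside $S'$, and the earlier
one is outside $T'$. So \eqref{eq:slab} holds, and the edge is in $Y_W$.

\emph{Step 4: inclusion probabilities.} Condition on $X_t$ and on the
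clusters. Let $e=xy$ lie in $W$, with $e\notin X_t$ and $c_e\le R$. By
\eqref{eq:edge} and \eqref{eq:up},
\[
|\phi(x)-\phi(y)|\le2bw_e+t\le2t\le2\eta^2p.
\]
So \eqref{eq:slab} confines $\theta$ to an interval of length at most
$\eta(1+2\eta)p$. For each value of $\theta$, the edge is in $Y'$ with
probability at most $A_{j-1}\mu w_e/p'$. Hence
\[
\Pr[e\in Y_W]\le\frac{1+2\eta}{(1-2\eta)(1-\eta)}\cdot\frac{A_{j-1}\mu w_e}{p}.
\]
Given $X_t$, the edge lies in at most $1+\eta$ clusters in expectation. Also
\[
\frac{(1+\eta)(1+2\eta)}{(1-2\eta)(1-\eta)}\le e^{9\eta}.
\]
Adding $\Pr[e\in X_t]\le Q\mu w_e/p$ gives $\Pr[e\in Y]\le A_j\mu w_e/p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pen}]
Let $\tau\in(0,L]$. Apply Lemma~\ref{lem:cover} to $d_a$, with $a=\tau/Q$ and
$\rho=\tau/(2J)$. For a cluster $W$, let $S_W$ be the set of states whose
$\rho$-ball lies in $W$, and let $T_W=\St\setminus W$. For $x\in S_W$ and
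$y\in T_W$, \eqref{eq:up} gives
\[
D(x,y;JR)\ge\rho-aJ=\tau/(4J).
\]
Apply Lemma~\ref{lem:wall} to $S_W$ and $T_W$ with $p=\tau/(4J)$, and keep only
the edges that have an endpoint in $W$. Let $X$ be the union of these sets
over all clusters, together with $X_{\tau/2}$.

An edge has an endpoint in at most $2(1+\eta)\le4$ clusters in expectation.
Therefore
\[
\Pr[e\in X]\le\Big(2+\frac{16JQ}{\eta}\Big)\frac{\mu w_e}{\tau}
\le\Gamma\Big(\frac{\beta QR}{b}+2\Big)\frac{bw_e}{\tau}.
\]

Let $P$ be an $R$-short path from $u$ to $v$ that avoids $X$, and choose $W$
with $u\in S_W$. Suppose that $P$ leaves $W$. Its part up to the first state
outside $W$ runs from $S_W$ to $T_W$, and each edge of that part has an
endpoint in $W$. That part would meet $X$, a contradiction. So $v\in W$, and
$d_a(u,v)\le J\rho=\tau/2<aQ$. By \eqref{eq:down}, $D(u,v;QR)\le\tau/2$. Since
$P$ avoids $X_{\tau/2}$, \eqref{eq:star} with $j=1$ gives
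$D(u,v;c(P))\le\tau$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If a trusted path of cost at most $L$ exists, we are done. Otherwise
Assumption~\ref{as:margin} forces $K<|E_0|\le m$. It also supplies a path of
cost at most $L$, so plans of the required type exist. We first treat integer
costs and an integer $L\le N^2$. Given $h$, set
\[
B=\lceil L^{1/h}\rceil,\qquad U=QB^h.
\]
Then $L\le B^h\le2^hL$. So $U$ is polynomial in $N$ for $h=O(\log N)$, and
Lemma~\ref{lem:lp} gives the running time.

\emph{From penalties to cost.} Suppose that $k\lambda^*\le L$. Let
$\sigma_1,\sigma_2,\dots$ be the independent samples from $\pi$, and let $Z_i$
be the total penalty of $\sigma_i$ on $\bad$. Then $\Ex Z_i\le k\lambda^*\le U$.
Let $I$ be the first index with $Z_I<2U$. By Markov's inequality,
$\Ex I\le2$. By Lemma~\ref{lem:exec}, the robot arrives by round $I$. A failed
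round $i$ costs at most $2L+Z_i-2U\le Z_i$, and a successful one costs at most
$L+Z_i$. Wald's identity bounds the expected total cost by
\begin{equation}\label{eq:cost}
L+\Ex\sum_{i\le I}Z_i\le L+2k\lambda^*.
\end{equation}

\emph{Bounding $\lambda^*$.} Take any probability vector on $E_0$, and add
$1/m$ to each of its coordinates. This cannot decrease $D_U(s,g;L)$. The
resulting weights $w$ are as required in Appendix~\ref{app:tools}, and their
sum is at most $2$.

We claim that $(B^i,QB^{i+1})$ is $\beta_i$-separable for $0\le i<h$, where
$\beta_i=2(7\Gamma)^i$. We have seen the case $i=0$. Suppose that the claim
holds for $i$. By Lemma~\ref{lem:long}, $(B^{i+1},QB^{i+1})$ is
$6B\beta_i$-separable. If $i+1<h$, Lemma~\ref{lem:pen} then shows that
$(B^{i+1},QB^{i+2})$ is separable with constant
$\Gamma(6\beta_i+2)\le7\Gamma\beta_i$. This proves the claim. One more use of
Lemma~\ref{lem:long} shows that $(B^h,U)$ is $\beta^*$-separable, where
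$\beta^*=12B(7\Gamma)^{h-1}$.

Let $C_0=4\beta^*U/L$. Since $B\le2L^{1/h}$ and $Q\le\Gamma$,
\[
C_0\le14\,L^{1/h}(14\Gamma)^h\le L^{1/h}(c_0\log N)^{7h}
\]
for an absolute constant $c_0$. Suppose that $K\ge C_0k$, and put
\[
\tau=\frac{2\beta^*U}{K}=\frac{C_0L}{2K}\le\frac{L}{2k}.
\]
The random set $X$ for $(B^h,U)$ with tolerance $\tau$ is almost surely
contained in $E_0$, and $\Ex|X|\le2\beta^*U/\tau=K$. Fix an outcome
$X\subseteq E_0$ with $|X|\le K$. By Assumption~\ref{as:margin}, some path from
$s$ to $g$ of cost at most $L\le B^h$ avoids $X$. Hence $D_U(s,g;L)\le\tau$.
Lemma~\ref{lem:lp} now gives
\begin{equation}\label{eq:lam}
k\lambda^*\le\frac{C_0kL}{2K}\le\frac L2 .
\end{equation}
By \eqref{eq:cost}, the expected cost is at most $(1+C_0k/K)L$. This proves
the last sentence of the theorem.

\emph{General costs.} Let $\kappa=L/(nm)$. Replace each $c_e$ by
$\lceil c_e/\kappa\rceil$, and replace $L$ by $L'=nm+n\le N^2$. A simple path
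has fewer than $n$ edges, so the rounded model has margin $(K,L')$. Choose
$h=\lceil\sqrt{\log N/\log\log N}\rceil$. Then
\[
C_0\le N^{2/h}(c_0\log N)^{7h}=e^{O(\sqrt{\log N\log\log N})}.
\]
True costs are at most $\kappa$ times rounded costs, and
$\kappa L'=(1+1/m)L\le(1+k/K)L$. For $K\ge C_0k$ the expected cost is therefore
at most
\[
\Big(1+\frac kK\Big)\Big(1+\frac{C_0k}K\Big)L\le\Big(1+\frac{(C_0+2)k}K\Big)L.
\]
Take $C(N)$ to be a nondecreasing upper bound on $C_0+2$ of the stated
order. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}

In stage $j=0,1,\dots$, use the bound $L_j=2^j\min_ec_e$. If a trusted path
costs at most $L_j$, follow it. Otherwise round the costs as above. Skip the
stage if no plan of type $(s,g,L',U)$ exists. If one exists, compute $\pi$ and
run up to three independent samples from it.

Abort a run when the charge so far, plus the rounded cost of the next edge,
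exceeds $2L'$. Here charges are those of Appendix~\ref{app:exec}. After an
abort, undo the moves still in effect. A run is charged at most $4L'$ before
this, and at most $2L'$ for the return. Since $\kappa L'\le2L_j$, stage $j$
costs at most $36L_j$.

Let $K=C(N)k$, and assume that $V(K)$ is finite. Let $j^*$ be the first stage
with $L_{j^*}\ge V(K)$, so that $L_{j^*}\le2V(K)$. In every stage $j\ge j^*$
the model has margin $(K,L_j)$. By \eqref{eq:lam}, a sample then has $Z\le L'$
with probability at least $1/2$. By Appendix~\ref{app:exec}, such a plan
succeeds with charge at most $2L'$, so it is not aborted. Each of these stages
thus fails with probability at most $1/8$, whatever happened earlier. The
expected cost is at most
\[
36L_{j^*}\Big(2+\sum_{i\ge1}2^i8^{-i}\Big)\le168\,V(K). \qquad\blacksquare
\]

\subsection{Proof of Theorem~\ref{thm:balls}}\label{app:balls}

Take a maximal set of states with pairwise distances greater than $\delta$,
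and add $s$ and $g$. Call these states \emph{waypoints}. Build a graph $G'$ on
the waypoints, with an edge of cost $4\delta$ between any two at distance at
most $4\delta$. The size of $G'$ is at most $N^2$.

The robot attempts an edge of $G'$ by following a fixed shortest path of $G$,
and retraces that path after a failure. Call the edge untrusted if its path
comes within $\delta$ of $O$. Call it incorrect if its path comes within
$\delta$ of one of the $k$ true centers. Then $G'$ satisfies
Assumption~\ref{as:rec}.

Both ends of an incorrect edge lie within $5\delta$ of one true center. A ball
of radius $5\delta$ is covered by $2^{4\Delta}$ balls of radius less than
$\delta/2$, so it contains at most $2^{4\Delta}+2$ waypoints. Hence $G'$ has at
most $9\cdot2^{8\Delta}k$ incorrect edges.

Now delete at most $K$ untrusted edges of $G'$. For each, choose a center in
$O$ within $\delta$ of its path, and hence within $5\delta$ of both its ends.
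Let $P$ be the path that Assumption~\ref{as:balls} gives for these centers.
Mark $s$, then repeatedly mark the first state at least $\delta$ farther along
$P$, and finally mark $g$. This cuts $P$ into at most $\lceil L/\delta\rceil$
pieces, each of cost at most $2\delta$. Move each marked state to a nearest
waypoint, which is within $\delta$. Consecutive waypoints are equal or
adjacent in $G'$. All of them are farther than $5\delta$ from the chosen
centers, so no edge between them was deleted. Thus $G'$ has margin
$(K,4(L+\delta))$. By Theorem~\ref{thm:main}, the expected cost is at most
$8(L+\delta)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

In the corridor model, call the edges at $g$ \emph{exits}. Moving from one
exit to another without visiting $g$ costs at least $2(L-1)$.

For the first part, simulate the strategy and block the first $k$ distinct
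exits that it attempts. The strategy is deterministic, so this defines a
fixed set $\bad$. To arrive, it must attempt $k+1$ exits, at cost at least
$L+2k(L-1)$.

For the second part, block a uniformly random set of $k$ exits. The first
exit attempted is blocked with probability $k/(K+1)$. The bound therefore
holds on average over $\bad$, and so for some $\bad$.

For the third part, the chain has $2kK$ links and $L=4kK$. Divide its second
half into $k$ blocks of $K$ links. In each block, independently, make one
uniformly random untrusted edge incorrect. We may assume that the robot
arrives almost surely.

Fix a block, the robot's random choices, and the errors in the other blocks.
Until it meets this block's error, the robot attempts the block's untrusted
edges in a fixed order. So the probability that it attempts
$\lceil K/2\rceil$ distinct ones before meeting the error is at most $1/2$.
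Otherwise, one of two things happens. The robot may meet the error, after
which it must cross the first half of the chain again, at cost at least $kK$.
Or it attempts fewer than $K/2$ untrusted edges of the block, and so pays at
least $(K/2)\cdot2k=kK$ on the block's trusted edges. These charges are
disjoint for different blocks. The expected cost is therefore at least
$k\cdot kK/2=kL/8$ on average over $\bad$, and so for some $\bad$.
\hfill$\blacksquare$

\end{document}
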